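\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Vs}{V_{\mathrm s}}
\newcommand{\Vr}{V_{\mathrm r}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\\}

\begin{document}

\begin{flushleft}
{\Large\textbf{How the time course of an adaptation current orders spiking variability in convex integrate-and-fire neurons}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Spike-triggered adaptation and constant inhibition can lower the spike rate of a neuron by the same amount and still leave its inter-spike intervals (ISIs) with different variability. We prove comparison theorems for this difference that hold for white input noise of any strength. Consider an integrate-and-fire neuron with a convex current-voltage relation, such as the perfect, leaky, quadratic or exponential model. If one input is first weaker and then stronger than another, the two ISI survival functions cross at most once. Among twice continuously differentiable models, only the convex ones have this property. It follows that a decaying current with the same time course after every spike makes the ISI smaller in convex order than constant inhibition does at equal rate. For an exponentially decaying current, at fixed input and rate, the coefficient of variation (CV) increases strictly with the time constant. In the full non-renewal model the comparison with constant inhibition holds conditionally on the past, and for weak exponential adaptation it holds for the unconditional CV. For the full perfect integrate-and-fire model without refractory period we treat any adaptation strength and any mixture of timescales. If adaptation divides the gain by $G$, it multiplies the squared CV of the instantaneous spike rate by a factor strictly between $1/G$ and $G$. Both bounds are sharp, and constant inhibition gives exactly $G$. For the CV of the ISIs we prove the lower of these two bounds.
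\end{abstract}

\section*{Introduction}

Slow potassium currents that are triggered by spikes reduce the gain of a neuron. Whether they also make its spiking more regular has received several answers. Wang (1998) and Prescott and Sejnowski (2008) compared simulated neurons at equal spike rate and found that adaptation lowers the CV. Schwalger et al.\ (2010) replaced the current by its mean, which raises the CV at equal input. Liu and Wang (2001) and Ladenbauer et al.\ (2014) found changes of both signs at equal input. Ladenbauer et al.\ attributed the disagreement to the choice of comparison and to the decay of the current between spikes. They also observed that recurrent inhibition imitates the effect of adaptation on the gain but not on the CV, and they proposed the difference in timescales as the cause.

These conclusions rest on numerical work and on approximations. Analytical results for neurons with input noise include a weak-noise theory (Schwalger and Lindner 2013), expansions for weak adaptation (Urdapilleta 2011, 2016) and series for a single interval (Urdapilleta 2015). Moments of the non-renewal process can be computed numerically (Braun et al.\ 2017). None of these fixes the sign of the effect over the whole parameter space. Schwalger and Lindner (2013) name fluctuation-driven spiking and multiple adaptation timescales as open cases. The classical comparison theorems for passage times (see Sacerdote and Giraudo 2013) tell us which of two neurons fires earlier, and so do not separate neurons of equal rate. The closest result at equal rate that we know is that of Vilela and Lindner (2009): in three non-adapting models the CV grows with the noise intensity.

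Here we prove two theorems. The first is a single-crossing principle for time-varying inputs, valid for every convex current-voltage relation. It orders entire ISI distributions, and it establishes the role of the timescale in the reduced model of Ladenbauer et al. The second concerns the perfect integrate-and-fire model with no averaging of the adaptation current. It gives the sharp range of variability of the instantaneous rate that is compatible with a given loss of gain. The tools are derived in Materials and Methods, and the theorems are stated and proved in Results.

\section*{Materials and Methods}

\head{Integrate-and-fire neuron with time-varying input}
We set the capacitance to one and measure time from the last spike. The membrane voltage obeys
\begin{equation}
dV=[f(V)+u(t)]\,dt+\sigma\,dW,\qquad V(0)=x<\Vs ,
\label{model}
\end{equation}
where $W$ is a standard Brownian motion, $\sigma>0$ and the input $u$ is continuous. Unless stated otherwise, $x$ is the reset voltage $\Vr$, and $f:\mathbb R\to\mathbb R$ is convex. This covers the perfect ($f=0$), leaky, quadratic and exponential models (Fourcaud-Trocm\'e et al.\ 2003). A convex function lies above an affine one, so $V$ does not reach $-\infty$ in finite time.

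The ISI $T$ is the first time at which $V=\Vs$. We write $S(t)=\Prob(T>t)$ and $\Delta=\Vs-\Vr$. There is no refractory period. For a fixed noise path, lowering $u$ or $x$ can only delay the spike.

We call $u$ \emph{admissible} if it is bounded and
\[
\liminf_{V\to-\infty}f(V)+\liminf_{t\to\infty}u(t)>0 .
\]
For the leaky, quadratic and exponential models every bounded input is admissible. For admissible $u$ the drift is bounded below, and at late times and low voltages it exceeds a positive constant. Hence $T$ has a finite exponential moment. All moments of $1/T$ are finite as well. We denote by $T^0$ the ISI for a constant admissible input $\mu$.

\head{Full and reduced models of adaptation}
In the \emph{full model} the input is $\mu-w$, where $\mu$ is admissible and $w$ sums a kernel over all earlier spikes:
\begin{equation}
w(t)=\sum_{t_j\le t}k(t-t_j),\qquad k(t)=\int_0^\infty \frac{e^{-t/\tau}}{\tau}\,\nu(d\tau).
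\label{kernel}
\end{equation}
Here $\nu$ is a positive measure with $k(0)<\infty$ and total mass $g=\int_0^\infty k\,dt\in(0,\infty)$. The usual spike-triggered current has $k(t)=be^{-t/\tau}$ and $g=b\tau$. Sums of exponentials and integrable power laws $(t+t_0)^{-\alpha}$ are included.

A \emph{stationary spike train} is a stationary sequence of intervals $T_n=t_{n+1}-t_n$, $n\in\mathbb Z$, such that, given the earlier intervals, $T_n$ is the passage time of eq.~\eqref{model} with input $\mu-w(t_n+t)$. For each $\tau$ put
\begin{equation}
z_n=\sum_{j\le n}e^{-(t_n-t_j)/\tau},\qquad\text{so that}\qquad z_{n+1}=z_ne^{-T_n/\tau}+1 .
\label{zrec}
\end{equation}
Given the past, $T_n$ is stochastically larger than $T^0$. With $L(\lambda)=\E e^{-\lambda T^0}$, Minkowski's inequality therefore gives
\begin{equation}
\|z_n-1\|_p\le\sum_{j\ge1}L(p/\tau)^{j/p}<\infty,\qquad p=1,2.
\label{zmom}
\end{equation}
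Since $\tau[1-L(1/\tau)]\ge[1-L(1)]\min(\tau,1)$, the current just after a spike has finite mean. Until the next spike it is continuous and decreases toward zero, so the conditional input is admissible.

If $k$ is a finite sum of exponentials, the corresponding variables $z_n$ form a Feller chain. It is tight by the estimate \eqref{zmom}, so a stationary train exists by the Krylov--Bogolyubov theorem. Our results apply to every stationary train.

In the \emph{reduced model} of Ladenbauer et al.\ (2014), the spike-triggered current has the same time course $Ae^{-t/\tau}$ after every spike. The amplitude $A$ is chosen to reproduce the mean-field spike rate, which depends on $b$ and $\tau$ only through $b\tau$. In the slow limit used for their analytical results, a subthreshold adaptation current is constant. Asynchronous synaptic inhibition adds a constant current and also increases $\sigma$.

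\head{Measures of variability}
Besides the CV of the ISIs we use the CV of the instantaneous rate (Kostal et al.\ 2018). The instantaneous rate at a given moment is the reciprocal of the ISI that contains this moment. Its time average is $1/\E T$ and its mean square is $\E[1/T]/\E T$. Thus
\begin{equation}
\CV^2=\frac{\E T^2}{(\E T)^2}-1,\qquad \CV_R^2=\E T\;\E[1/T]-1 .
\end{equation}
For $f=0$ and constant input $\mu>0$ the ISI is inverse Gaussian, and the two measures coincide:
\begin{equation}
\E T=\frac{\Delta}{\mu},\qquad \E[1/T]=\frac\mu\Delta+\frac{\sigma^2}{\Delta^2},\qquad \CV^2=\CV_R^2=\frac{\sigma^2}{\mu\Delta}.
\label{IG}
\end{equation}

We write $T_1\cx T_2$ (convex order) if $\E\chi(T_1)\le\E\chi(T_2)$ for every convex $\chi$ on $(0,\infty)$. This orders both $\CV$ and $\CV_R$. We say that $S_1$ \emph{cuts $S_2$ from above} if there are no $t<t'$ with $S_1(t)<S_2(t)$ and $S_1(t')>S_2(t')$. This property is preserved under pointwise limits.

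\begin{lemma}[Karlin and Novikoff 1963]\label{cut}
If $\E T_1=\E T_2<\infty$ and $S_1$ cuts $S_2$ from above, then $T_1\cx T_2$. If the laws differ, the inequality is strict for strictly convex $\chi$ with finite expectations.
\end{lemma}

Indeed, if $t_0$ is a crossing point, then $\E\chi(T_2)-\E\chi(T_1)=\int_0^\infty[\chi'(t)-\chi'(t_0)][S_2(t)-S_1(t)]\,dt$, and the integrand is nonnegative.

\head{An order between voltage distributions}
We place a neuron that has already fired at $V=+\infty$. Its voltage distribution function is then a nondecreasing map $\mathbb R\to[0,1]$ whose limit at $+\infty$ is the survival probability. For two such maps we write $P\preceq Q$ if there are no $\theta\ge0$ and $x<x'$ with
\begin{equation}
P(x)>Q(x+\theta)\quad\text{and}\quad P(x')<Q(x'+\theta).
\label{order}
\end{equation}
Comparison with all translates goes back to Kolmogorov et al.\ (1937) and characterizes the dispersive order (Shaked 1982). We allow translates in one direction only. This makes the relation stable under a convex drift and under firing.

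\begin{lemma}\label{stable}
Let $P\preceq Q$.
\begin{enumerate}
\item[(i)] If $\psi:\mathbb R\to\mathbb R$ is nondecreasing and concave, then $P\circ\psi\preceq Q\circ\psi$.
\item[(ii)] If $\gamma$ is a centered Gaussian density, then $\gamma*P\preceq\gamma*Q$.
\item[(iii)] $P(\cdot-\delta)\preceq Q$ for every $\delta\ge0$. If $P\ge Q$ pointwise, this holds for every real $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $P\circ\psi$ and $Q\circ\psi$ satisfy \eqref{order}. Put $y=\psi(x)$, $y'=\psi(x')\ge y$ and $\theta_1=\psi(x+\theta)-\psi(x)\ge0$. By concavity, $\psi(x'+\theta)\le y'+\theta_1$. Hence $P(y)>Q(y+\theta_1)$ and $P(y')<Q(y'+\theta_1)$. This forces $y<y'$ and contradicts $P\preceq Q$.

(ii) This is the variation-diminishing property of the Gaussian kernel (Karlin 1968). The function $H=P-Q(\cdot+\theta)$ is nonpositive to the left of some $x_0\in[-\infty,\infty]$ and nonnegative to the right. If $x_0$ is infinite, $\gamma*H$ has one sign. Otherwise, with $s$ the variance of $\gamma$,
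\[
\frac{(\gamma*H)(x)}{\gamma(x-x_0)}=\int H(y)\exp\frac{(y-x_0)(2x-y-x_0)}{2s}\,dy ,
\]
and the integrand is nondecreasing in $x$ for each $y$.

(iii) We must compare $P(y)$ with $Q(y+\theta+\delta)$. If $\theta+\delta\ge0$, the hypothesis applies. If $\theta+\delta<0$ and $P\ge Q$, then $P(y)\ge Q(y+\theta+\delta)$ for all $y$.
\end{proof}

\head{Reciprocal ISI under an increasing input}
For $f=0$ and constant input, eq.~\eqref{IG} gives $\E[W_T/T]=\sigma/\Delta$. An increasing input can only lower this value.

\begin{lemma}\label{recip}
Let $f=0$ and let $u$ be admissible and nondecreasing. Then
\begin{equation}
\Delta\,\E\frac1T\le \E\Big[\frac1T\int_0^Tu\,dt\Big]+\frac{\sigma^2}{\Delta}.
\label{recipeq}
\end{equation}
\end{lemma}

\begin{proof}
$T$ is the first time at which $W$ meets the concave curve $c(t)=(\Delta-\int_0^tu)/\sigma$. With $d=c(0)=\Delta/\sigma$, the claim is $\E[W_T/T]\le1/d$.

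\emph{Step 1.} Let $X$ be a standard Brownian motion and $y>0$. Let $\beta$ be a $C^1$ function with $\beta(t)\ge\beta_0(t):=y+d\,t$. We show that, for every $s>0$,
\begin{equation}
\E[-X_s\mid X<\beta\text{ on }[0,\infty)]\le 1/d .
\label{cond}
\end{equation}
First take $\beta=\beta_0$, and let $H$ be the time at which $X$ hits this line. By Girsanov's theorem, $\Prob(H<\infty)=e^{-2dy}$, and conditionally on $H<\infty$ the process has drift $2d$ up to time $H$. The conditional mean of $H$ is thus $y/d$, and
\[
\E[-X_s;H=\infty]=\E[X_{s\wedge H};H<\infty]\le 2y\,e^{-2dy}.
\]
The left side of \eqref{cond} is therefore at most $2y/(e^{2dy}-1)\le1/d$.

For general $\beta$ we use the monotonicity of conditioned processes in the boundary (cf.\ Roberts 1991). Take a finite set of positive times that contains $s$. The joint density $p$ of $X$ at these times satisfies $p(a\vee a')p(a\wedge a')\ge p(a)p(a')$, and so does its restriction to the product set $\{X\le\beta\}$. Under such a density any two decreasing functions have nonnegative covariance (the FKG inequality; Karlin and Rinott 1980). Applied to $-X_s$ and the indicator of $\{X\le\beta_0\}$, this gives
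\[
\E[-X_s\mid X\le\beta]\le\E[-X_s\mid X\le\beta_0].
\]
Now let the finite sets increase to a dense subset of $(0,\infty)$. A Brownian path that touches a $C^1$ curve almost surely crosses it, so the limit is \eqref{cond}.

\emph{Step 2.} We invert time. The process $B_s=sW_{1/s}$ is a Brownian motion. The curve $\hat c(s)=s\,c(1/s)$ has slope $c(t)-tc'(t)$ at $s=1/t$, and this is at least $d$ by concavity. The time $\Lambda=1/T$ is the last zero of $Z=\hat c-B$. We have $Z>0$ after $\Lambda$, and $W_T/T=B_\Lambda$.

Fix $K>0$ and let $s_j=jK/n$. Let $\Lambda_n$ be the first grid point strictly after $\Lambda$, capped at $K$. For $1\le j<n$ the event $\{\Lambda_n=s_j\}$ is the intersection of two events:
\[
\{Z\text{ has a zero in }[s_{j-1},s_j),\ Z(s_j)>0\}\quad\text{and}\quad\{Z>0\text{ on }[s_j,\infty)\}.
\]
The first is determined by $B$ up to time $s_j$. By the Markov property and \eqref{cond} with $y=Z(s_j)$,
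\[
\E[B_{s_j}-B_K;\Lambda_n=s_j]\le\Prob(\Lambda_n=s_j)/d .
\]
Summing over $j$ and using $\E B_K=0$ yields $\E B_{\Lambda_n}\le1/d$.

Finally let $n\to\infty$ and then $K\to\infty$. Because $\hat c(s)\ge d\,s-\sup u/\sigma$, the time $\Lambda$ has an exponential tail and $\sup_{s\le\Lambda}|B_s|$ is integrable. Dominated convergence gives $\E B_\Lambda\le1/d$.
\end{proof}

\head{Adaptation current averaged over an interval}
The next inequality holds for any stationary sequence of intervals, whatever generates it. It says that the current, averaged within each ISI and then over ISIs, is at least its time average. Put $J_n=z_n(1-e^{-T_n/\tau})$. This is the charge carried during the $n$th interval by the current with kernel $e^{-t/\tau}/\tau$. We drop the index inside expectations.

\begin{lemma}\label{passive}
Let $(T_n)$ be a stationary sequence of positive random variables with $\E z^2<\infty$. Then $\E J=1$. If $m=\E T<\infty$, then
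\begin{equation}
\E\frac JT\ \ge\ \frac1m+\frac34\,\E\frac{(J-T/m)^2}{T}.
\label{passiveeq}
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{zrec} gives
\[
z_n-z_{n+1}=J_n-1,\qquad z_n+z_{n+1}-1=J_n\coth\frac{T_n}{2\tau}.
\]
The first identity shows that $\E J=1$. The product of the two left sides is $(z_n-\frac12)^2-(z_{n+1}-\frac12)^2$, which has mean zero. Hence
\[
\E\big[J(J-1)\big(\ell(T)+1/T\big)\big]=0,\qquad \ell(t):=\frac1{2\tau}\coth\frac t{2\tau}-\frac1t .
\]
The function $\ell$ is a rescaled Langevin function, so it is positive, bounded and increasing. All terms below are integrable because $J\le z$ and $J/T\le z/\tau$. With $p=J-1$ and $q=T/m-1$, both of mean zero, we obtain
\[
\E\frac JT=\E\Big[\frac{J^2}T+J(J-1)\ell(T)\Big]
=\frac1m+\E\Big[\frac{(p-q)^2}{T}+p^2\ell(T)+p\,\big(\ell(T)-\ell(m)\big)\Big].
\]
If $pq\ge0$, the last term in the bracket is nonnegative. Suppose that $pq<0$. Since $\ell$ increases and $\ell(t)+1/t$ decreases,
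\[
|\ell(T)-\ell(m)|\le|1/m-1/T|=|q|/T .
\]
The last term is then at least $-|pq|/T\ge-(p-q)^2/(4T)$.
\end{proof}

\section*{Results}

\head{Single crossing of ISI distributions}
We compare two neurons that obey eq.~\eqref{model} with the same $f$, $\sigma$ and $\Vs$. Their inputs are $u_1,u_2$ and their initial voltages are $x_1,x_2$.

\begin{theorem}\label{cross}
Suppose that, for some $t_*\in[0,\infty]$,
\begin{equation}
u_1(t)\le u_2(t)\ \text{ for } t<t_*,\qquad u_1(t)\ge u_2(t)\ \text{ for } t>t_* .
\label{inputs}
\end{equation}
\begin{enumerate}
\item[(a)] If $f$ is convex and $x_1\le x_2$, then $S_1$ cuts $S_2$ from above. If $t_*=0$, the same holds for any random $x_2$ in $(-\infty,\Vs)\cup\{+\infty\}$ that is independent of the noise.
\item[(b)] If $f$ is $C^2$ and not convex, there are $x_1=x_2<\Vs$, $\sigma>0$ and inputs satisfying \eqref{inputs} for which $S_1$ does not cut $S_2$ from above.
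\end{enumerate}
\end{theorem}

\begin{proof}
(a) Continue $f$ linearly outside $[-M,\Vs]$, keeping it convex. The survival functions of the modified model converge to the original ones as $M\to\infty$. We may therefore assume that $f$ is Lipschitz.

For a small time step $h$, the map $\phi(x)=x+hf(x)$ is an increasing convex bijection of $\mathbb R$. Consider the Euler scheme
\[
X^i_{n+1}=\phi(X^i_n)+\int_{nh}^{(n+1)h}u_i\,dt+\sigma\,(W_{(n+1)h}-W_{nh}),
\]
in which any value above $\Vs$ is replaced permanently by $+\infty$. Let $P_n$ and $Q_n$ be the distribution functions of $X^1_n$ and $X^2_n$. One step consists of four operations:
\begin{enumerate}
\item Both functions are composed with the concave map $x\mapsto\phi^{-1}\big(x-\int_{nh}^{(n+1)h}u_2\,dt\big)$.
\item The first is shifted to the right by $\delta_n=\int_{nh}^{(n+1)h}(u_1-u_2)\,dt$.
\item Both are convolved with a Gaussian density.
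\item Both are composed with the concave map $x\mapsto\min(x,\Vs)$.
\end{enumerate}
Operations 1, 3 and 4 preserve each of the pointwise orders $P\ge Q$ and $P\le Q$.

By \eqref{inputs} there is an $n_*\in\{0,1,\dots,\infty\}$ with $\delta_n\le0$ for $n<n_*$ and $\delta_n\ge0$ for $n\ge n_*$. If $t_*=0$ we take $n_*=0$. If $n_*>0$, then $x_1\le x_2$, and so $P\ge Q$ throughout the first $n_*$ steps. Since $P_0$ is a unit step function, $P_0\preceq Q_0$ whatever $Q_0$ is. Lemma~\ref{stable} now shows that $P_n\preceq Q_n$ for all $n$.

Suppose that the survival probabilities satisfy $P_n(\infty)<Q_n(\infty)$ at some step. Then $n\ge n_*$, and the case $\theta=0$ of $P_n\preceq Q_n$ forces $P_n\le Q_n$ everywhere. All remaining shifts are nonnegative, so this inequality persists. Thus the first discrete survival function cuts the second from above.

As $h\to0$, the scheme without absorption converges to $V$ uniformly on bounded time intervals. By Girsanov's theorem the maximum of $V$ on $[0,t]$ has no atom at $\Vs$. Hence the discrete survival functions converge to $S_1$ and $S_2$, which proves (a).

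(b) Choose $\Vr<\Vs$ inside an open interval on which $f''<0$. For $t\in[0,t_1]$ and $\theta=t/t_1$ define
\[
y_2=\Vr+\Delta\theta,\qquad \eta=\varepsilon\theta(1-\theta)^2,\qquad y_1=y_2-\eta ,
\]
with $\varepsilon>0$ so small that $y_1$ stays in that interval. Set $u_i=\dot y_i-f(y_i)$ on $[0,t_1]$. The two inputs agree at $t_1$, and we keep them constant afterwards. On $(0,t_1)$,
\[
\frac{u_2-u_1}{\eta}=\frac1{t_1}\Big(\frac1\theta-\frac2{1-\theta}\Big)-\int_0^1f'(y_1+s\eta)\,ds .
\]
The integral is a $C^1$ function of $\theta$ that does not depend on $t_1$. For small $t_1$ the right side is therefore decreasing, and \eqref{inputs} holds.

Without noise, both neurons first reach $\Vs$ at time $t_1$, with slope $\Delta/t_1$. Linearizing eq.~\eqref{model} about $y_i$ shows that, as $\sigma\to0$, the variable $(T_i-t_1)/\sigma$ converges in law to a centered Gaussian with variance
\[
\Sigma_i=\frac{t_1^2}{\Delta^2}\int_0^{t_1}\exp\Big(2\int_t^{t_1}f'(y_i(s))\,ds\Big)dt .
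\]
Here $\Sigma_1>\Sigma_2$, because $y_1<y_2$ and $f'$ is strictly decreasing. For small $\sigma$ it follows that $S_1<S_2$ at time $t_1-\sigma$ and $S_1>S_2$ at time $t_1+\sigma$.
\end{proof}

\head{Effects of adaptation strength and timescale at equal spike rate}
We first apply Theorem~\ref{cross} to currents that have the same time course after every spike.

\begin{corollary}\label{rate}
Let $f$ be convex and let all inputs be admissible. In each statement, the neurons being compared are assumed to have the same mean ISI. Let $T$ be the ISI for the input $\mu-w(t)$.
\begin{enumerate}
\item[(a)] If $w$ is nonincreasing, then $T\cx T_{\mathrm{const}}$, the ISI for a constant input. If $f$ is affine, this remains true when the constant-input neuron has stronger noise.
\item[(b)] If $w\ge0$, then $T_{\mathrm{low}}\cx T$, where $T_{\mathrm{low}}$ is the ISI for the input $\mu$ and a lowered reset voltage.
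\item[(c)] Let $w(t)=Ae^{-t/\tau}$. At fixed $\tau<\infty$, with $\mu$ adjusted, $T$ decreases in convex order as $A\ge0$ grows. At fixed $\mu$, with $A>0$ adjusted, $T$ increases in convex order with $\tau\in(0,\infty]$. In both cases $\CV$ and $\CV_R$ change strictly.
\end{enumerate}
\end{corollary}

\begin{proof}
Each comparison at equal noise satisfies \eqref{inputs}, with $t_*=0$ in (b). In the second part of (c) we use that the ratio of two exponentials is monotone. Theorem~\ref{cross} and Lemma~\ref{cut} give the convex order.

For affine $f$ and $\sigma_2\ge\sigma_1$, pass to the variables $(V_i-\Vs)/\sigma_i$. They have unit noise and the same linear term. Their initial values satisfy $-\Delta/\sigma_1\le-\Delta/\sigma_2$, and the difference of their inputs is nondecreasing. So Theorem~\ref{cross} applies again.

In (c), the input difference has one strict sign on some interval $(0,t_1)$. Under common noise the two voltages are strictly ordered there. Then $T_1\wedge t_1$ and $T_2\wedge t_1$ are ordered and differ with positive probability. The laws thus differ, and Lemma~\ref{cut} gives strictness.
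\end{proof}

In the reduced model, fixing $b\tau$ fixes the whole steady-state input-output curve. Part (c) shows that the CV nevertheless increases strictly with $\tau$, at every input and noise level. In particular, for a given input there is at most one time constant at which adaptation leaves the CV unchanged. Replacing the current by its mean corresponds to $\tau=\infty$, so it always gives a larger CV than the reduced model.

\head{Consequences for the full model}
Given the past, the current in the full model is a known, nonnegative and decreasing function of time. Parts (a) and (b) of Corollary~\ref{rate} therefore hold for the conditional law of each ISI, with the comparison neurons matched to its conditional mean. The following statements are unconditional.

\begin{corollary}\label{full}
Let $f$ be convex and $\mu$ admissible, and consider a stationary spike train of the full model.
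\begin{enumerate}
\item[(a)] For every kernel \eqref{kernel}, $\operatorname{Var}T\ge\operatorname{Var}T^0$. At equal input, adaptation thus cannot lower the CV by a larger factor than it lowers the rate.
\item[(b)] Let $k(t)=be^{-t/\tau}$, with all parameters except $b$ fixed. For all sufficiently small $b>0$, the CV is strictly smaller than that of the non-adapting neuron whose constant input gives the same rate.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Condition on the past, and let $s=\E T-\E T^0\ge0$ under the conditional law. Apply Theorem~\ref{cross} with $t_*=0$. Neuron 1 is the non-adapting neuron, and neuron 2 is the adapting one observed from time $s$ on. It follows that the survival function of $T^0+s$ cuts that of $T$ from above. By Lemma~\ref{cut} the conditional variance of $T$ is at least $\operatorname{Var}T^0$, and hence so is its total variance.

(b) For $j=1,2$, let $M_j(\mu',A)$ be the $j$th ISI moment for the input $\mu'-Ae^{-t/\tau}$. Girsanov's formula and the exponential moment of $T^0$ show that $M_j$ is smooth near $(\mu,0)$.

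We also have $M_j(\mu,A)\le C(1+A)^2$ for $A\ge0$. Indeed, after a time of order $\log(2+A)$ the input exceeds a fixed admissible constant. By then the voltage has fallen by at most $C(1+A)$ plus a Gaussian term. For that constant input, the second moment of the passage time from $x$ is at most $C(1+|x|)^2$.

The first-order Taylor remainder in $A$ is therefore at most $CA^2$ for all $A\ge0$. In the full model $A=bz$, and \eqref{zmom} is uniform in $b$. Hence
\[
\E T^j=M_j+\bar A\,\partial_AM_j+O(b^2),\qquad b\le\bar A:=b\,\E z\le Cb ,
\]
where $M_j$ and its derivatives are taken at $(\mu,0)$.

For bounded continuous $h$, the derivative of $S(t)$ under the input $\mu+\varepsilon h$ at $\varepsilon=0$ is
\[
\dot S_h(t)=\sigma^{-1}\,\E\big[\mathbf 1_{\{T^0>t\}}N\big],\qquad N=\int_0^th\,dW .
\]
If $h>0$ on $(0,t)$, then $\dot S_h(t)<0$. To see this, condition on the part of the noise orthogonal to $N$. The indicator is then a nonincreasing function of $N$ that vanishes for large $N$, and with positive probability it is not identically zero. In particular, $\partial_\mu M_1<0$.

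Put $\kappa=-\partial_AM_1/\partial_\mu M_1$ and $h(t)=\kappa-e^{-t/\tau}$. The constant input that gives the same rate is $\mu-\kappa\bar A+O(b^2)$. The second ISI moment of the adapting neuron, minus that of this comparison neuron, is
\[
\bar A\,(\partial_AM_2+\kappa\,\partial_\mu M_2)+O(b^2)=2\bar A\int_0^\infty t\,\dot S_h(t)\,dt+O(b^2).
\]
By the choice of $\kappa$, $\int_0^\infty\dot S_h\,dt=0$. Since $h$ is increasing, Theorem~\ref{cross} shows that $\dot S_h$ is first nonnegative and then nonpositive. It is nonzero for small $t$, because $h$ has one strict sign there. Hence $\int_0^\infty t\,\dot S_h\,dt<0$.
\end{proof}

\head{Gain reduction bounds the change of variability}
For strong adaptation, the amplitude of the current varies from spike to spike. This adds variability, which competes with the regularizing effect of the decay. For the perfect model we can decide this competition for all parameter values.

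\begin{theorem}\label{law}
Consider the full model with $f=0$, $\mu>0$, $\sigma>0$ and any kernel \eqref{kernel}. Put $G=1+g/\Delta$, and let $\CV_0^2=\sigma^2/(\mu\Delta)$ be the common value of $\CV^2$ and $\CV_R^2$ without adaptation. Every stationary spike train has mean ISI $G\Delta/\mu$ and satisfies
\begin{equation}
\frac{\CV_0^2}{G}\ <\ \CV_R^2\ <\ G\,\CV_0^2,\qquad\qquad \frac{\CV_0^2}{G}\ <\ \CV^2 .
\label{laweq}
\end{equation}
All three bounds are sharp. For $k(t)=(g/\tau)e^{-t/\tau}$ with $g$ fixed, both $\CV_R^2$ and $\CV^2$ tend to $\CV_0^2/G$ as $\tau\to0$. As $\tau\to\infty$, $\CV_R^2\to G\,\CV_0^2$ and $\liminf\CV^2\ge G\,\CV_0^2$.
\end{theorem}

The formula for the mean ISI is the known divisive effect of adaptation (Schwalger et al.\ 2010; Ladenbauer et al.\ 2014).

\begin{proof}
\emph{Mean ISI.} Let $I=\int J\,\nu(d\tau)$ be the integral of $w$ over one ISI. Let $\mathcal H$ denote the past, and put $m_{\mathcal H}=\E[T\mid\mathcal H]$. Wald's identity gives $\mu m_{\mathcal H}=\Delta+\E[I\mid\mathcal H]$. By \eqref{zmom} and Lemma~\ref{passive}, $\E I=g$. Therefore $m:=\E T=(\Delta+g)/\mu$.

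\emph{Upper bound.} Given $\mathcal H$, the law of $T$ has no atoms, and the equation $z(1-e^{-T/\tau})=T/m$ has at most one positive root. Lemma~\ref{passive} thus gives $\E[J/T]>1/m$ for every $\tau$. Integration with respect to $\nu$ yields $\E[I/T]>g/m$.

The conditional input $\mu-w$ is nondecreasing. We apply Lemma~\ref{recip} given $\mathcal H$ and then average:
\[
\Delta\,\E\frac1T\ \le\ \mu-\E\frac IT+\frac{\sigma^2}\Delta\ <\ \mu-\frac gm+\frac{\sigma^2}{\Delta}\ =\ \frac\Delta m+\frac{\sigma^2}\Delta .
\]
Hence $\CV_R^2<\sigma^2m/\Delta^2=G\,\CV_0^2$.

\emph{Lower bounds.} Given $\mathcal H$, apply Corollary~\ref{rate}(b) with the reset at distance $\mu m_{\mathcal H}>\Delta$ below threshold. Under common noise the two voltages are strictly ordered on an initial time interval, so the two laws differ. Lemma~\ref{cut} and eq.~\eqref{IG} give
\[
\E[1/T\mid\mathcal H]>\frac1{m_{\mathcal H}}+\frac{\sigma^2}{\mu^2m_{\mathcal H}^2},\qquad
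\E[T^2\mid\mathcal H]>m_{\mathcal H}^2+\frac{\sigma^2m_{\mathcal H}}{\mu^2}.
\]
Both right sides are convex in $m_{\mathcal H}$. By Jensen's inequality, $\CV_R^2$ and $\CV^2$ exceed $\sigma^2/(\mu^2m)=\CV_0^2/G$.

\emph{Sharpness.} Under common noise $T\ge T^0$. The variables $1/T$ are therefore uniformly integrable, and for $\CV_R$ it suffices to find the limit of $T$ in law.

As $\tau\to0$, eq.~\eqref{zmom} gives $z\to1$ in $L^2$. The charge $gz(1-e^{-t/\tau})$ then tends to $g$, uniformly for $t$ bounded away from zero. So $T$ converges in law to the passage time over the distance $\Delta+g$ with drift $\mu$. By \eqref{IG}, $\CV_R^2\to\CV_0^2/G$. Moreover, $T$ is at most the passage time over the distance $\Delta+gz$, so that
\[
\E T^2\le\E\big[(\Delta+gz)^2/\mu^2+\sigma^2(\Delta+gz)/\mu^3\big].
\]
This gives the same limit for $\CV^2$.

Now let $\tau\to\infty$. The current just after a spike is $A=gz/\tau$, and its next value is $A'=A+(g-I)/\tau$. Put $\bar w=g/m$, which is smaller than $\mu$, and fix $a\in(\bar w,\mu)$. For a fixed noise path, $I=\tau A(1-e^{-T/\tau})$ increases with $A$. For $A=a$ it converges in law to $a$ times the passage time with drift $\mu-a$. This limit has mean $a\Delta/(\mu-a)>g$. Hence there are $M,\eta>0$ such that, for all large $\tau$,
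\[
\E[I\wedge M\mid A]\ge g+\eta\qquad\text{whenever }A\ge a .
\]
We have $A'\le A+\delta$ with $\delta=(g-I\wedge M)/\tau$, and therefore
\[
(A'-a)_+^2\le(A-a)_+^2+2(A-a)_+\,\delta+\delta^2 .
\]
Taking expectations and using stationarity gives $\E(A-a)_+\le(g+M)^2/(2\eta\tau)$.

Since $a$ was arbitrary, $\E(A-\bar w)_+\to0$. Also $\E A\ge\E[I/T]>\bar w$, so $A\to\bar w$ in $L^1$. Thus $T$ converges in law to the passage time over the distance $\Delta$ with drift $\mu-\bar w=\mu/G$. Equation \eqref{IG} gives the limit of $\CV_R^2$, and Fatou's lemma gives the statement on $\CV^2$.
\end{proof}

A non-adapting perfect neuron with the same rate and noise $\sigma'\ge\sigma$ has $\CV_R^2=(\sigma'/\sigma)^2G\,\CV_0^2$. Measured by $\CV_R$, the adapting neuron is therefore strictly more regular than one that is slowed equally by a constant current or by asynchronous synaptic inhibition. At equal input, sufficiently fast adaptation lowers both $\CV$ and $\CV_R$, and sufficiently slow adaptation with the same $G$ raises both.

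\section*{Discussion}

The input-output curve of the perfect model depends on the adaptation current only through its charge per spike. Variability depends on when this charge is delivered. Delivering it immediately after the spike acts like a lower reset, and delivering it evenly acts like constant inhibition. For a decaying current with a fixed time course, these two cases bracket the ISI distribution at equal rate in every convex neuron (Corollary~\ref{rate}). For the perfect model they still bracket $\CV_R$ when the current fluctuates and has arbitrarily many timescales (Theorem~\ref{law}).

\head{Methodological aspects}
No passage time density has to be computed. Theorem~\ref{cross} uses the classical variation-diminishing property of Gaussian noise, together with the fact that the threshold and a convex drift act on distribution functions in the same way. Part (b) shows that convexity is necessary for the principle with general inputs. It does not show that convexity is necessary for each consequence in Corollary~\ref{rate}.

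Theorem~\ref{law} combines an inequality for one interval (Lemma~\ref{recip}) with an inequality for arbitrary stationary sequences (Lemma~\ref{passive}). The quantity bounded by the second is linear in the kernel, which is why mixtures of timescales need no extra work.

We have assumed white noise and current-based adaptation. Subthreshold adaptation is covered only when it is treated as a prescribed current. Adding a fixed dead time to all intervals preserves the convex orders of Corollary~\ref{rate}, but Theorem~\ref{law} is stated without one.

\head{Effects on ISI variability}
Corollaries~\ref{rate} and \ref{full}(b) prove the regularization at equal rate reported by Wang (1998) and Prescott and Sejnowski (2008), for the reduced model and for weak adaptation in the full model. Corollary~\ref{rate}(c) and Theorem~\ref{law} show that the timescale changes variability even when the gain is held fixed, as Ladenbauer et al.\ (2014) suspected. The relevant timescale is that of the current seen after the neuron's own spike. In this sense asynchronous recurrent inhibition lies at the slow extreme, however fast its synapses are.

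Theorem~\ref{law} also gives a test for approximations. For $a=0$, the closed-form CV of Ladenbauer et al.\ for the perfect model satisfies $\CV^2<\CV_0^2/G^2$, which is below the exact lower bound. It therefore overstates the regularization.

One question is left open. We expect that $\CV^2<G\,\CV_0^2$ holds in the full perfect model at every adaptation strength. We have proved this for $\CV_R$, and for the ISI CV only in the reduced model or under weak exponential adaptation. A corresponding statement for all convex neurons should not be expected. Strong adaptation can make the exponential model burst (Naud et al.\ 2008), and its ISIs then vary even without noise.

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Braun W, Thul R, Longtin A (2017). Evolution of moments and correlations in non-renewal escape-time processes. arXiv:1704.08669.

Fourcaud-Trocm\'e N, Hansel D, van Vreeswijk C, Brunel N (2003). How spike generation mechanisms determine the neuronal response to fluctuating inputs. \emph{J Neurosci} 23: 11628--11640.

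Karlin S (1968). \emph{Total Positivity}. Stanford University Press.

Karlin S, Novikoff A (1963). Generalized convex inequalities. \emph{Pacific J Math} 13: 1251--1279.

Karlin S, Rinott Y (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J Multivariate Anal} 10: 467--498.

Kolmogorov AN, Petrovsky IG, Piskunov NS (1937). \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull Univ Moscou A} 1: 1--25.

Kostal L, Lansky P, Stiber M (2018). Statistics of inverse interspike intervals: the instantaneous firing rate revisited. \emph{Chaos} 28: 106305.

Ladenbauer J, Augustin M, Obermayer K (2014). How adaptation currents change threshold, gain and variability of neuronal spiking. \emph{J Neurophysiol} 111: 939--953. arXiv:1307.5728.

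Liu YH, Wang XJ (2001). Spike-frequency adaptation of a generalized leaky integrate-and-fire model neuron. \emph{J Comput Neurosci} 10: 25--45.

Naud R, Marcille N, Clopath C, Gerstner W (2008). Firing patterns in the adaptive exponential integrate-and-fire model. \emph{Biol Cybern} 99: 335--347.

Prescott SA, Sejnowski TJ (2008). Spike-rate coding and spike-time coding are affected oppositely by different adaptation mechanisms. \emph{J Neurosci} 28: 13649--13661.

Roberts GO (1991). A comparison theorem for conditioned Markov processes. \emph{J Appl Probab} 28: 74--83.

Sacerdote L, Giraudo MT (2013). Stochastic integrate and fire models: a review on mathematical methods and their applications. In: \emph{Stochastic Biomathematical Models}. Springer. arXiv:1101.5539.

Schwalger T, Fisch K, Benda J, Lindner B (2010). How noisy adaptation of neurons shapes interspike interval histograms and correlations. \emph{PLoS Comput Biol} 6: e1001026.

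Schwalger T, Lindner B (2013). Patterns of interval correlations in neural oscillators with adaptation. \emph{Front Comput Neurosci} 7: 164.

Shaked M (1982). Dispersive ordering of distributions. \emph{J Appl Probab} 19: 310--320.

Urdapilleta E (2011). Onset of negative interspike interval correlations in adapting neurons. \emph{Phys Rev E} 84: 041904.

Urdapilleta E (2015). First-passage-time statistics of a Brownian particle driven by an arbitrary unidimensional potential with a superimposed exponential time-dependent drift. \emph{J Phys A} 48: 505001.

Urdapilleta E (2016). Noise-induced interspike interval correlations and spike train regularization in spike-triggered adapting neurons. arXiv:1610.09193.

Vilela RD, Lindner B (2009). Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV? \emph{J Theor Biol} 257: 90--99.

Wang XJ (1998). Calcium coding and adaptive temporal computation in cortical pyramidal neurons. \emph{J Neurophysiol} 79: 1549--1566.

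\end{document}
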